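# Utility Maximization Under PPV Parity and Sufficiency: A Short Proof of the Threshold Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who must equalize the positive predictive value (PPV) across groups faces a constrained optimization problem. Baumann, Hannák, and Heitz showed that its solution is a threshold rule in each group: a lower bound if the common PPV exceeds the group's base rate, and an upper bound if it falls short of it.

We give a two-paragraph proof that uses only the intermediate value theorem and one pointwise inequality. Once the PPV is fixed, the slope of the utility function no longer matters, so we can choose it to make the threshold rule optimal without any constraint. The proof also gives uniqueness, and it covers randomized rules and false omission rate (FOR) parity.

We then derive the same authors' result on within-group unfairness under sufficiency. An example shows that its statement must include an exception that they mention informally.

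## 1 Introduction

Decisions about loans, jobs, or bail are often based on the predicted probability of an unknown outcome. Without fairness requirements, a rational decision maker selects everyone whose expected utility is positive. Under statistical parity or equality of opportunity, it remains optimal to select the highest scores in each group [7, 8].

Baumann, Hannák, and Heitz [3] found that PPV parity behaves differently. Their main theorem [3, Theorem 3] says that the optimal rule for a given PPV selects either the highest or the *lowest* scores of a group, depending on its base rate. From this they deduce that sufficiency causes within-group unfairness in all groups but one [3, Theorem 4].

This paper gives a simpler route to these results. Our contributions are:

- We prove the threshold theorem by comparing the threshold rule directly with an arbitrary competitor (Theorem 2). No auxiliary optimization problem, monotonicity argument, exchange argument, or duality theorem is needed.
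- We obtain uniqueness from the same comparison. It also applies to FOR parity and to arbitrary score distributions, including finite populations.
- We prove a precise version of the result on sufficiency (Theorem 3) and show that its exceptional case cannot be removed.

Section 2 reviews the earlier proofs. Section 3 contains the model and our proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 Related Work

### 2.1 Group Fairness Metrics

Let $Y$ be a binary outcome, $D$ a binary decision, and $A$ a protected attribute. *PPV parity*, or predictive parity [6], asks that $P[Y=1\mid D=1,A=a]$ not depend on $a$. *FOR parity* asks the same of $P[Y=1\mid D=0,A=a]$. *Sufficiency* asks for both [2]. Since these metrics condition on the decision, they are not linear in the decision rule.

### 2.2 Optimal Decisions and Their Proofs

The shortest earlier proof of the threshold theorem that we know is the original one [3]. It has five steps:

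1. Express the utility through the PPV and the number $n$ of selected individuals.
2. For every $n$, solve the auxiliary problems of minimizing and maximizing the PPV.
3. Observe that the two resulting value functions are monotone in $n$.
4. Find where the relevant value function meets the target PPV.
5. Exclude larger selections by contradiction.

We keep counterparts of steps 1 and 4 and replace the other three by one pointwise inequality. For a continuous population, a full proof of step 2 alone already takes an inequality of this kind.

Other approaches have different or broader aims and use more machinery. Wilms and Heitz [12] recover the theorem within a general result on Pareto frontiers, using discretization, pairwise exchanges, a case analysis, and a limit. Benger and Ligett [4] describe all attainable PPV-FOR pairs for finitely many scores by solving a fractional knapsack problem for each selection rate and inverting the resulting curve. Celis et al. [5] turn fixed bounds on the PPV into linear constraints and apply Lagrangian duality, and Alabdulmohsin [1] treats general group-wise affine constraints. Zeng, Dobriban, and Cheng [14] use extensive casework to find a condition under which only lower-bound thresholds occur.

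The type of inequality we use is classical. It is the easy direction of the Neyman–Pearson lemma [10], which has been applied to linear fairness constraints [13]. Closely related arguments yield optimal thresholds in false discovery rate control [11] and the minimization formula for the buffered probability of exceedance, which is the mass of a tail with a given mean [9]. We do not claim this technique as new. Our point is that, once the threshold has been located, the Lagrange multiplier can be written down, and nothing else remains to be proved. The ideas of fixing the PPV first and of comparing the groups' PPV-FOR curves come from [3].

## 3 Optimal Decisions Under Fairness Constraints

We first set up the problem and then solve it for PPV parity and for sufficiency. The proofs use no result from the works cited above.

### 3.1 Problem Statement and Notation

We use the large-population model of [3]. There are finitely many groups $a$, with population shares $\pi_a>0$. Each individual has a score $p\in[0,1]$, the probability that $Y=1$. In each group, $p$ has a strictly positive density on $(0,1)$. Appendix B removes this assumption from the threshold theorem. We write $E_a$ for the expectation in group $a$ and $BR_a=E_a[p]$ for its base rate.

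A *decision rule* $d$ consists of measurable functions $d_a:[0,1]\to[0,1]$, where $d_a(p)$ is the probability of being selected ($D=1$). Deterministic rules are a special case. Rules that agree almost everywhere are identified. The selection rate, PPV, and FOR of group $a$ are

$$
m_a=E_a[d_a],\qquad PPV_a=\frac{E_a[p\,d_a]}{m_a},\qquad FOR_a=\frac{E_a[p\,(1-d_a)]}{1-m_a}.
$$

As in [3], a PPV constraint requires $m_a>0$, and a FOR constraint requires $m_a<1$. Since scores have a density, only values in $(0,1)$ can occur as a PPV or FOR.

A *threshold rule* selects exactly the scores in $[\tau,1]$ (a *lower-bound* threshold) or exactly those in $[0,\tau]$ (an *upper-bound* threshold).

### 3.2 Within-Group Fairness

**Definition 1** (following [3]). A rule is *within-group fair* in group $a$ if, apart from a null set of individuals, no rejected member of the group has a higher score than a selected member. Equivalently, $d_a$ is a lower-bound threshold rule.

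### 3.3 Utility With or Without Fairness Constraints

Selecting an individual instead of rejecting them changes the expected utility by $u(p)=\alpha p+\beta(1-p)$. The decision maker maximizes

$$
U(d)=\sum_a \pi_a\,E_a[u\,d_a]. \tag{1}
$$

The model of [3] has $\alpha>\beta$. We allow any real $\alpha,\beta$ unless stated otherwise. Without a constraint, it is optimal to select where $u$ is positive and to reject where it is negative.

The average of an affine function is its value at the average. Hence, if $d_a$ has PPV $t$, then

$$
E_a[w\,d_a]=w(t)\,m_a\qquad\text{for every affine function } w. \tag{2}
$$

When comparing rules with PPV $t$, we may therefore replace $u$ by any affine function with the same value at $t$.

### 3.4 Optimal Decision Rules Under PPV Parity

Fix the common PPV $t$. We assume $u(t)>0$, as is done in [3] immediately before the theorem. This assumption is needed. If $u(t)=0$, all rules with PPV $t$ have utility zero, and if $u(t)<0$, each such rule $d$ is beaten by $d/2$.

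**Theorem 2.** *Let $t\in(0,1)$ and $u(t)>0$. Each group has exactly one threshold rule $d_a^*$ with PPV $t$, and it has the form*

$$
d_a^*(p)=\begin{cases}\mathbf 1[p\ge\tau_a] & \text{if } t\ge BR_a,\\[2pt] \mathbf 1[p\le\tau_a] & \text{if } t<BR_a.\end{cases}
$$

*The rule $d^*$ is the unique maximizer of $U$ among all rules with PPV $t$ in every group.*

*Proof.* The problem separates over the groups, so fix a group $a$. The mean score on $[\tau,1]$ moves continuously from $BR_a$ at $\tau=0$ to a value above $t$ at $\tau=t$. The mean score on $[0,\tau]$ moves continuously from $BR_a$ at $\tau=1$ to a value below $t$ at $\tau=t$. By the intermediate value theorem, some threshold rule of the stated form has PPV $t$.

Let $d_a^*$ be any threshold rule with PPV $t$, and let $\tau$ be its threshold. The mean $t$ of the selected scores lies strictly on the selected side of $\tau$. Thus the affine function

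$$
v(p)=u(t)\,\frac{p-\tau}{t-\tau}
$$

is positive on the selected side and negative on the other. Since $v(t)=u(t)$, Equation 2 gives, for every $d_a$ with PPV $t$,

$$
E_a[u\,d_a]=E_a[v\,d_a]\;\le\;E_a[v\,d_a^*]=E_a[u\,d_a^*]. \tag{3}
$$

Here $v\,d_a\le v\,d_a^*$ holds pointwise, and strictly wherever $p\ne\tau$ and $d_a(p)\ne d_a^*(p)$. So $d_a^*$ is the unique maximizer, and in particular the only threshold rule with PPV $t$. ∎

The proof also explains why upper-bound thresholds appear. A decision maker bound to PPV $t$ behaves like an unconstrained one with utility $v$, and $v$ is decreasing when $t<BR_a$.

The remaining cases of [3] follow at once. If the total number of selected individuals is prescribed along with $t$, Equation 2 shows that all feasible rules have the same utility. If $t$ is free and $\alpha>0$, then targets near $1$ give positive utility. Every maximizer under PPV parity therefore has $u(t)>0$ and is described by Theorem 2. FOR parity is treated in Appendix A.

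### 3.5 Optimal Decision Rules Under Sufficiency

If $d_a$ has PPV $t$ and FOR $s$, then $BR_a=m_at+(1-m_a)s$. We write this identity, which is also used in [3, 4], as

$$
(1-m_a)(t-s)=t-BR_a. \tag{4}
$$

The threshold rule $d_a^*$ with PPV $t$ does not depend on $u$. For $t\ne BR_a$, let $m_a^*\in(0,1)$ be its selection rate and $F_a(t)$ its FOR. Theorem 2 with $u\equiv1$ gives $m_a\le m_a^*$, with equality only for $d_a=d_a^*$. By Equation 4, this means

$$
|t-s|\le|t-F_a(t)|,\quad\text{with equality if and only if } d_a=d_a^*. \tag{5}
$$

We will also use *thinning*: multiplying $d_a$ by a constant in $(0,1]$ scales its selection rate and keeps its PPV.

Theorem 4 of [3] asserts within-group unfairness in all groups but one. The discussion before it sets aside the case in which two of the curves $F_a$ meet at the chosen PPV, although the displayed statement does not. Section 4.2 shows that the statement is false without this exception, so we make it explicit.

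**Theorem 3.** *Let $d$ satisfy sufficiency, with common PPV $t$ and common FOR $s$.*

1. *If $d$ is within-group fair in group $a$, then $t>BR_a$ and $F_a(t)=s$. Hence $d$ is within-group fair in at most one group, unless two of the curves $F_a$ meet at $t$.*
2. *Suppose that $u(t)>0$ and that $d$ is optimal among sufficient rules with PPV $t$. Then $t$ differs from every base rate, $s$ is the value $F_a(t)$ nearest to $t$, and $d_a$ is a threshold rule exactly in the groups with $F_a(t)=s$.*
3. *Suppose that $\alpha>\beta$ and that $d$ is optimal among all sufficient rules. Then $d$ is within-group fair in at least one group. Hence it is within-group unfair in all groups but exactly one, unless two of the curves $F_a$ meet at $t$.*

*Proof.* (1) A lower-bound threshold rule with $0<m_a<1$ has a PPV above $BR_a$. By Theorem 2 it equals $d_a^*$, so its FOR is $F_a(t)$.

(2) If $s=t$, all base rates equal $t$ by Equation 4. Then $(1+d)/2$ is sufficient, has PPV $t$, and has higher utility, which is impossible. So $s\neq t$, and by Equation 4 all the numbers $t-BR_a$ and $t-F_a(t)$ have the sign of $t-s$.

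Let $s'$ be the value $F_a(t)$ nearest to $t$, and put

$$
m_a'=1-\frac{t-BR_a}{t-s'}.
$$

By Equation 5, $|t-s|\le|t-s'|\le|t-F_a(t)|$, so $m_a\le m_a'\le m_a^*$. Thin each $d_a^*$ to the rate $m_a'$. The resulting rule has PPV $t$ and, by Equation 4, FOR $s'$ in every group. If $s\ne s'$, then $m_a'>m_a$ for all $a$, so this rule beats $d$. Hence $s=s'$. The last claim follows from Equation 5, since $d_a^*$ is the only threshold rule with PPV $t$.

(3) Thin $d$ so that all rejection rates $1-m_a$ grow by a common factor slightly above $1$. By Equation 4, this preserves sufficiency. It would raise the utility if $u(t)<0$, so $u(t)\ge0$. The complementary rule $1-d$ has PPV $s$ and is an optimal sufficient rule for the utility $-u$, so likewise $u(s)\le0$.

Suppose that $u(t)=u(s)=0$. Then $U(d)=0$ and $s=t$, so all base rates equal $t$. Take the threshold rules for some PPV $t'\in(t,1)$ and thin them to a common selection rate. By Equation 4 this rule is sufficient, and its utility is positive, a contradiction.

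Thus $u(t)>0$ or $u(s)<0$, and $t>s$ in either case. Part 2, applied to $d$ and $u$ or to $1-d$ and $-u$, shows that some $d_a$ is a threshold rule. Its PPV exceeds its FOR, so it is a lower-bound threshold rule. ∎

## 4 Illustrative Examples

### 4.1 An Upper-Bound Threshold

Consider a group with uniformly distributed scores, so that $BR_a=0.5$, and the lending utility $u(p)=10p-3$ from [3]. For the target $t=0.4$, the threshold rule selects $[0,0.8]$, and $v(p)=2-2.5p$.

The lender's true utility $u$ increases with the score, whereas $v$ decreases. Both equal $1$ at $p=0.4$, so they give the same total on every selection with PPV $0.4$. Under $v$, it is plainly optimal to reject the scores above $0.8$, and the optimal utility is $0.8$.

### 4.2 Sufficiency Without Within-Group Unfairness

Take two groups of equal size with the following densities.

| Group | Density on $[0,\frac12)$ | Density on $[\frac12,1]$ | Base rate |
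|---|---|---|---|
| 0 | $3/2$ | $1/2$ | $3/8$ |
| 1 | $1/2$ | $3/2$ | $5/8$ |

The rule $\mathbf 1[p\ge\frac12]$ has PPV $\frac34$ and FOR $\frac14$ in both groups. For $u(p)=p-\frac12$, it is the unique unconstrained optimum, and hence the unique optimum under sufficiency. It is within-group fair in both groups, so the exception in Theorem 3 is necessary.

The same rule is the unique optimum under sufficiency for every utility $u(p)=p-c$ with $\frac38<c<\frac58$. To see this, take a sufficient rule with PPV $t$ and FOR $s$. Put $m=(m_0+m_1)/2$ and

$$
z_a=E_a[(p-\tfrac12)\,d_a]=m_a(t-\tfrac12).
$$

Pointwise comparison gives $z_0\le\frac1{16}$ and $z_1\le\frac3{16}$, with equality only for the threshold $\frac12$. Averaging and subtracting Equation 4 over the two groups gives $(1-m)(t-s)=t-\frac12$ and $(m_1-m_0)(t-s)=\frac14$. Hence $z_1-z_0=(1-m)/4$. Combining this with each of the two bounds yields

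$$
U=\frac{z_0+z_1}{2}-\left(c-\tfrac12\right)m\;\le\;\tfrac18-\tfrac18\left|m-\tfrac12\right|-\left(c-\tfrac12\right)m .
$$

For $|c-\frac12|<\frac18$, the right-hand side is largest only at $m=\frac12$. Equality there holds exactly when both groups use the threshold $\frac12$.

## 5 Conclusions

The threshold theorem for PPV parity rests on two facts. Some threshold rule attains the target PPV, and fixing the PPV lets us change the slope of the utility until this rule is the unconstrained optimum. The same comparison gives uniqueness, which in turn determines the groups that can be treated fairly under sufficiency. Within-group unfairness in all groups but one is unavoidable unless their PPV-FOR curves meet at the chosen PPV. Such a meeting point can be optimal for a whole interval of utility functions, so it should be checked for in applications.

## Appendix A: Optimal Decision Rules Under FOR Parity

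**Corollary 4.** *Let $s\in(0,1)$ and $u(s)<0$. Among rules with FOR $s$ in every group, $U$ has a unique maximizer. For suitable thresholds $\tau_a$, it rejects exactly the scores $p\ge\tau_a$ if $s\ge BR_a$, and exactly the scores $p\le\tau_a$ if $s<BR_a$.*

*Proof.* The FOR of $d_a$ is the PPV of $1-d_a$, and $E_a[u\,d_a]=E_a[u]+E_a[(-u)(1-d_a)]$. Apply Theorem 2 to $1-d$ with the utility $-u$. ∎

## Appendix B: Finite Populations and Arbitrary Distributions

Without a density, only the construction of the threshold rule changes.

**Theorem 5.** *Let the scores of group $a$ have any distribution on $[0,1]$. Suppose that some rule has PPV $t\in[0,1]$ and that $u(t)>0$. Then there is an optimal rule with PPV $t$, unique up to a set of probability zero. It has the form given in Theorem 2, except that it may select only a fraction of the individuals with $p=\tau_a$.*

*Proof.* Replacing $p$ and $t$ by $1-p$ and $1-t$ (and swapping $\alpha$ and $\beta$) if necessary, assume $t\ge BR_a$. If $P_a[p>t]=0$, a rule with PPV $t$ can select only individuals with $p=t$. By Equation 2, the unique optimum selects all of them.

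Otherwise, let $Q$ be the right-continuous quantile function of the scores. The function

$$
x\mapsto\int_x^1 (Q(r)-t)\,dr
$$

is continuous, nonpositive at $x=0$, and positive at $x=P_a[p<t]$. It therefore vanishes at some $x<P_a[p<t]$. The rule $d_a^*$ that selects the top fraction $1-x$ of the group has PPV $t$ and threshold $\tau=Q(x)<t$.

Since $v(\tau)=0$, Equation 3 holds unchanged. It shows that $d_a^*$ is optimal and that every optimal rule agrees with it almost surely on $\{p\neq\tau\}$. If $\tau$ has positive probability, the constraint $E_a[(p-t)\,d_a]=0$ determines the fraction selected there, because $\tau\ne t$. ∎

In a finite population, the top fraction can be selected by randomizing the decision for at most one individual. One may instead meet the constraint approximately, as suggested in [3]. The comparison tolerates this as well. Suppose that $\tau\ne t$, and write $u(p)-v(p)=\kappa\,(p-t)$. A competitor with PPV $t'$ then satisfies

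$$
E_a[u\,d_a]=E_a[v\,d_a]+\kappa\,(t'-t)\,m_a\le E_a[u\,d_a^*]+|\kappa|\,|t'-t| .
$$
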